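# Locally Private Lasso: Error Floors for Convex Risk Minimization after One-Shot Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Pun (2026) run the Lasso on records that are privatized once by their owners. Their error bound tends to zero with the sample size $n$ when only labels are protected, but it keeps a constant term when features are protected too. We show that no change of mechanism, convex loss or convex penalty removes such a term. Consider any non-interactive $(\varepsilon,\delta)$-locally private mechanism, followed by minimization over the regression vector of a prespecified objective that is additive over users and convex for all reports. Fix $\varepsilon$, the dimension $p$, and a bound $\kappa$ on the condition number of the unknown design. If 2-sparse targets are allowed, a uniformly consistent procedure of this form exists if and only if $p=1$, $\kappa=1$, or $n\delta\to\infty$. The proof gives a finite-sample floor with very small constants. Under pure privacy, and for two large subclasses, we also find the best large-sample relative error as $p\to\infty$. It is $(\kappa-1)/(\kappa+1)$, the error of a single gradient step. The subclasses are the Lasso with an arbitrary randomizer ($\ell_1$ error, orthogonal designs) and smooth rotation-invariant convex procedures ($\ell_2$ error, dense targets).

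**Keywords:** Sparse Linear Regression; Local Differential Privacy; Lasso; Convex M-Estimation; Errors in Variables; Lower Bounds

## 1 Introduction

In non-interactive local differential privacy (LDP), each user randomizes a record once and the analyst works only with the reports (Kasiviswanathan et al., 2011). This model is most convenient when the reports can be passed to a standard convex solver as if they were raw data.

Zhang and Pun (2026) study this pipeline for the Lasso, solved by the iterative shrinkage-thresholding algorithm (ISTA). With private labels and public features, their Theorem 10 gives the usual Lasso rate at an inflated noise level. With Gaussian noise of variance $\sigma_x^2$ on the features as well, their Theorem 12 contains a term proportional to $\sigma_x^2C$, where $C$ bounds the norm of the target. Neither more samples nor more iterations make this term vanish.

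One might hope to remove it with better noise, a robust loss or a different penalty, while keeping the convexity on which their finite-iteration analysis rests. This paper determines when that is possible.

### 1.1 Post-Processing Paradigms and Related Works

Table 1 groups earlier work by how the server uses the noisy data.

**Table 1:** Estimation from noisy or locally private records.

| Server computation | Reference | Consistent | Additive and always convex |
|---|---|---|---|
| Standard loss, noisy labels only | Badanidiyuru et al. (2023); Zhang and Pun (2026), Alg. 2 | Yes | Yes |
| Standard loss, additive feature noise | Sørensen et al. (2015); Zhang and Pun (2026), Alg. 3 | No | Yes |
| Loss with a concave correction | Loh and Wainwright (2012) | Yes | No |
| Projection or inversion of a pooled noisy Gram matrix | Datta and Zou (2017); Zhu et al. (2024) | Yes | No |

*Bias for specific noise* is well understood. Rosenbaum and Tsybakov (2010) and Sørensen et al. (2015) describe the failure of the Lasso under additive measurement error. Dufraiche et al. (2026) characterize and correct the bias that Gaussian noise and randomized response cause in binary classification. These works take the noise mechanism as given.

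*Lower bounds for all LDP estimators* appear in Duchi et al. (2018), Wang and Xu (2021) and Zhu et al. (2024), and for non-interactive convex learning in Dagan and Feldman (2020). They bound the necessary sample size. They cannot give a floor for linear regression in fixed dimension, because privatized sufficient statistics yield consistent estimators (Smith et al., 2017).

*Impossibility results for convex losses* are known in other settings. The closest in spirit is that of Long and Servedio (2010), on convex potential boosters under label noise. Property elicitation (Lambert et al., 2008) teaches that auxiliary optimization variables enlarge what a loss can estimate. Accordingly, our objectives have the regression vector as their only variable.

### 1.2 Research Gap and Contributions

Under privacy the noise is ours to design, and it can be designed jointly with the loss. To our knowledge, no earlier result excludes a consistent pair of mechanism and convex loss. The question is delicate, since such a pair does exist in dimension one. We prove three results.

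1. **A floor for every convex procedure (Theorem 4).** Let $p\ge2$, $\kappa>1$ and $\delta=O(1/n)$. For all large $n$, some instance with a 2-sparse target forces $\ell_1$ error at least $cC$ with probability at least $c'/p$. The constants are very small, but do not depend on $n$ or $p$. Mechanisms and losses may vary with the user and with $n$, and no smoothness or moment condition is imposed.

2. **The exact constant in two subclasses (Proposition 5, Theorems 6 and 7).** Assume pure privacy and a randomizer and loss common to all users. As $p\to\infty$ with $\kappa$ fixed and $e^{2\varepsilon}=o(p)$, the optimal relative error of population minimizers tends to $(\kappa-1)/(\kappa+1)$. This holds in $\ell_1$ for the Lasso on orthogonal designs, and in $\ell_2$ for smooth rotation-invariant procedures with dense targets.

3. **A complete list of exceptions (Theorem 8).** For fixed $\varepsilon$ and fixed model parameters that allow 2-sparse targets, consistency is possible exactly when $p=1$, $\kappa=1$ or $n\delta\to\infty$.

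Section 2 sets up the model, Section 3 contains the results and proofs, and Section 4 discusses their limits.

## 2 Preliminaries

We write $e_j$ for the coordinate vectors, $K$ for the unit $\ell_1$ ball, and $\mathrm{clip}_B$ for projection onto the centered Euclidean ball (or interval) of radius $B$. For matrices, $\preceq$ is the semidefinite order. For functions, $f\preceq g$ means that $g-f$ is convex. All maps and events are assumed measurable.

### 2.1 Local Differential Privacy: Definitions and Preliminary Results

**Definition 1 (LDP).** A randomizer $Q$ is $(\varepsilon,\delta)$-LDP if $Q(E\mid x,y)\le e^\varepsilon Q(E\mid x',y')+\delta$ for all records $(x,y),(x',y')$ and all events $E$. It is $\varepsilon$-LDP if $\delta=0$.

By averaging, the same inequality holds between the report laws of any two random records. The next lemma is an elementary form of the known principle that approximate LDP with small $\delta$ reduces to pure LDP (Bun et al., 2019).

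**Lemma 1 (Removing $\delta$).** *Let $P_1,\dots,P_k$ be probability laws with $P_a(E)\le e^\varepsilon P_b(E)+\delta$ for all $a,b,E$, where $k\delta\le1/2$. There are probability laws $P'_a$, with densities proportional to functions $\psi_a$, such that $P_a\ge e^{-2k\delta}P'_a$ and $\psi_a\le e^\varepsilon\psi_b$ for all $a,b$.*

*Proof.* Let $\varphi_a$ be densities of the $P_a$ with respect to a common measure, and set $\psi_a=\min\{\varphi_a,\ e^\varepsilon\min_c\varphi_c\}$. Then $\psi_a\le e^\varepsilon\min_c\varphi_c\le e^\varepsilon\psi_b$. Also
$$\int(\varphi_a-\psi_a)\le\sum_c\int(\varphi_a-e^\varepsilon\varphi_c)_+\le k\delta .$$
Hence $P_a\ge(1-k\delta)P_a'\ge e^{-2k\delta}P'_a$. □

### 2.2 Sparse Linear Regression and Convex Procedures

User $i$ holds $(x_i,y_i)$ with $y_i=x_i^\top\beta^*+w_i$. The $w_i$ are independent $\mathcal N(0,\sigma_w^2)$ variables, with $\sigma_w\ge0$. The design $X$ has rows $x_i^\top$; it is deterministic and unknown to the server. The parameters $\sigma_w$, $\kappa\ge1$, $C>0$, $R\ge\sqrt{2p}$ and $s^*\ge\min\{2,p\}$ are known.

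**Definition 2 (Admissible instance).** A pair $(X,\beta^*)$ is admissible if
$$\kappa^{-1}I\preceq X^\top X/n\preceq I,\qquad \max_i\|x_i\|_2\le R,\qquad \|\beta^*\|_0\le s^*,\qquad\|\beta^*\|_2\le C .$$

Such designs have column norms at most $\sqrt n$ and satisfy every restricted eigenvalue condition with constant $1/\kappa$.

**Definition 3 (Convex procedure).** A convex $(\varepsilon,\delta)$-procedure consists of $(\varepsilon,\delta)$-LDP randomizers $Q_1,\dots,Q_n$, a convex set $\Omega\subseteq\mathbb R^p$ containing $\{\|\beta\|_2\le C\}$, and real-valued functions $\ell_i$ such that
$$F_z(\beta)=\sum_{i=1}^n\ell_i(z_i;\beta)$$
is convex on $\Omega$ for every vector of reports $z$. The users independently release $z_i\sim Q_i(\cdot\mid x_i,y_i)$. The error of the procedure is
$$\mathrm{Err}=\sup\Big\{\|\widehat\beta-\beta^*\|_1:\ \widehat\beta\in\arg\min_\Omega F_z\Big\},$$
with $\mathrm{Err}=\infty$ if there is no minimizer.

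The reports may lie in any space, and a penalty can be absorbed into $\ell_1$. We measure the worst minimizer because otherwise a constant objective with a data-dependent tie-breaking rule would represent every estimator. The constrained Lasso solved by Algorithm 3 of Zhang and Pun (2026) is a convex procedure. So are its Huber, quantile, elastic-net and SLOPE variants.

## 3 Algorithms and Theories

### 3.1 Arbitrary Convex Procedures

Privacy forces the objectives of all instances to have roughly the curvature of a single function $\Phi$. Accuracy then makes two demands on $\Phi$. Setting some rows to zero must not move the minimizer, and this requires the curvature to grow rapidly away from the origin. A parallelogram identity between four instances, available once $p\ge2$, forbids such growth.

#### 3.1.1 Main Lower Bound

The losses may have no moments, so we cannot simply pass to expected objectives. The first lemma replaces expectation by conditioning on unordered lists of reports.

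Put $\Lambda=e^{2\varepsilon}$. Suppose that each user $i$ has $k$ laws $P'_{i,1},\dots,P'_{i,k}$ as produced by Lemma 1, and draw all $Z_{i,a}\sim P'_{i,a}$ independently. A *selection* $\mathbf a\in[k]^n$ defines the random objective $F_{\mathbf a}=\sum_i\ell_i(Z_{i,a_i};\cdot)$.

**Lemma 2 (Common curvature).** *Let $G$ be an event determined by $(Z_{i,a})$, with $\Pr(G^c)\le1/(2\Lambda k)$. There are a convex function $\Phi$ on $\Omega$ and a finitely supported measure $\mathsf M$ on $G$, of mass in $(0,1]$, such that for every selection:*

1. *$F_{\mathbf a}\preceq k\Phi$ at every outcome in the support of $\mathsf M$;*
2. *$H_{\mathbf a}:=\int F_{\mathbf a}\,d\mathsf M$ satisfies $\Phi/(2\Lambda)\preceq H_{\mathbf a}\preceq\Lambda\Phi$.*

*Proof.* Take independent uniform permutations $\pi_i$ of $[k]$, and set $W_{i,\pi_i(a)}=Z_{i,a}$. Given $W$, the probability that $\pi_i=\pi$ is proportional to $\prod_a\psi_{i,a}(W_{i,\pi(a)})$. Exchanging $\pi(a)$ and $\pi(a')$ changes this product by a factor of at most $\Lambda$. Therefore
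$$\Pr(\pi_i(a)=b\mid W)\le\Lambda\Pr(\pi_i(a')=b\mid W).$$
These probabilities sum to one over $a$, so each lies in $[1/(\Lambda k),\Lambda/k]$.

Fix a value of $W$ with $\Pr(G^c\mid W)\le1/(2\Lambda k)$. Let $\mathsf M$ be the conditional law of $(Z_{i,a})$ restricted to $G$, and put
$$\Phi=\frac1k\sum_{i,b}\ell_i(W_{i,b};\cdot).$$
Then $H_{\mathbf a}=\sum_{i,b}\Pr(G,\ \pi_i(a_i)=b\mid W)\,\ell_i(W_{i,b};\cdot)$, with all coefficients in $[1/(2\Lambda k),\Lambda/k]$.

A sum $\sum_{i,b}v_{i,b}\,\ell_i(W_{i,b};\cdot)$ is convex whenever $v_{i,b}\ge0$ and $\sum_bv_{i,b}$ does not depend on $i$, because it is a nonnegative multiple of an average of objectives $F_z$. The functions $\Phi$, $k\Phi-F_{\mathbf a}$, $\Lambda\Phi-H_{\mathbf a}$ and $H_{\mathbf a}-\Phi/(2\Lambda)$ all have this form. □

We measure curvature by second differences. For $0<t\le1$, let
$$c_{j,t}(f)=f(te_j)+f(-te_j)-2f(0),\qquad c_t(f)=\max_jc_{j,t}(f).$$
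Both are monotone with respect to $\preceq$. The next lemma shows that curvature controls slope when there is an interior near-minimizer.

**Lemma 3 (Curvature controls slope).** *Let $f$ be convex and finite on $K$, and let $0<\rho<t\le1$ and $\zeta\ge0$. Suppose that some $\theta\in(t-\rho)K$ satisfies $f(\theta)\le f(\beta)+\zeta$ for all $\beta\in tK$. Put $U=(c_t(f)+\zeta)/\rho$. Then $|f-f(0)|\le2U$ on $tK$, and $f$ is $2U$-Lipschitz for $\|\cdot\|_1$ on $(t-\rho)K$.*

*Proof.* Take $\xi\in\partial f(0)$ and set $D(\beta)=f(\beta)-f(0)-\xi^\top\beta\ge0$. Since $D(te_j)+D(-te_j)=c_{j,t}(f)$, convexity gives $D\le c_t(f)$ on $tK$. For $e=\pm e_j$,
$$-\zeta\le f(\theta+\rho e)-f(\theta)\le\rho\,\xi^\top e+c_t(f).$$
Thus $\|\xi\|_\infty\le U$, which gives the first claim. Any segment in $(t-\rho)K$ can be prolonged by $\ell_1$ length $\rho$ inside $tK$. By convexity, $D$ is therefore $c_t(f)/\rho$-Lipschitz on $(t-\rho)K$, which gives the second. □

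**Theorem 4 (Error floor for every convex procedure).** *Let $p\ge2$, $\kappa>1$ and $\varepsilon\ge0$. Put*
$$q=\Big\lceil\frac{2\kappa}{\kappa-1}\Big\rceil,\qquad J=\big\lceil10^4q^3e^{8\varepsilon}\big\rceil .$$
*Let $n\ge pq$ and $\delta\le1/(6J)$. For every convex $(\varepsilon,\delta)$-procedure, there is an admissible instance with $\|\beta^*\|_0\le2$ on which*
$$\Pr\Big(\mathrm{Err}>\frac{C}{J^4}\Big)\ \ge\ \frac{e^{-6Jn\delta}}{pJ^3}.$$

*Proof.* We measure parameters in units of $C/2$. Thus a target $\theta$ stands for $\beta^*=C\theta/2$, the arguments of objectives are rescaled likewise, and $K\subset\Omega$. Set
$$\rho=\frac1{10q},\quad r=1-3\rho,\quad h=\frac\rho J,\quad t_l=r+lh,\quad \tau=\frac1{8J^2},\quad\alpha=\frac{\rho}{48J^3},\quad k=2J+8 .$$
Since $q\ge3$, we have $\rho\le1/30$ and $r\ge0.9$. Also $k\le3J$, so $2\alpha k/\rho\le\tau$.

**Step 1: the instances.** Let $m=q\lfloor n/(pq)\rfloor$ and $d=\sqrt{n/m}\le\sqrt{2p}$. Take disjoint blocks $I_1,\dots,I_p$ of $m$ users each, and split each $I_j$ into $q$ equal groups $I_{j,g}$. All remaining users always have row $0$. Put $\gamma=1-1/q$, so that $\gamma^2\ge1-2/q\ge1/\kappa$. We use three kinds of design.

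- In $X^0$, the users in $I_j$ have row $de_j$, for every $j$. The Gram matrix is $I$.
- $X^{j,g}$ is $X^0$ with the rows in $I_{j,g}$ set to zero. This changes the $j$th diagonal entry of the Gram matrix to $\gamma$.
- Let $j'$ be the cyclic successor of $j$. Then $X^{j,\times}$ is $X^0$ with rows $d(\gamma e_j+e_{j'})/\sqrt2$ on $I_j$ and rows $d(\gamma e_j-e_{j'})/\sqrt2$ on $I_{j'}$. This changes the $j$th diagonal entry to $\gamma^2$ and no other entry.

The *axis instances* pair $X^0$ or $X^{j,g}$ with a target $\pm t_le_j$, where $1\le l\le J$.

The *planar instances* pair $X^{j,\times}$ with a target in $\{0,\pm u,\pm v,\pm(u+v)\}$, where
$$u=\tfrac{1+\rho}2(e_j+\gamma e_{j'}),\qquad v=\tfrac{1+\rho}2(e_j-\gamma e_{j'}).$$
Here $u+v=(1+\rho)e_j$, while $\|u\|_1=\|v\|_1=(1+\rho)(1-5\rho)\le r-\rho$.

All these instances are admissible, and there are at most $p\,(2J(q+1)+7)\le3pqJ$ of them. Every target other than $\pm(u+v)$ lies in $(1-2\rho)K$. We call the corresponding instances *inner*.

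**Step 2: a coupling and two identities.** The law of a user's report depends only on the pair (row, mean label). For a user in $I_j$, this pair takes at most $k$ values over all instances. These are $(0,0)$, $(de_j,0)$, $2J$ further values from axis instances, and three values from each of the two planar designs that alter $I_j$.

Pad each user's list to length $k$, apply Lemma 1, and draw the $Z_{i,a}$ as before Lemma 2. Each instance now corresponds to a selection. Let $N_j$ be the objective of one further selection, in which all rows of $X^0$ in $I_j$ are set to zero and all mean labels are zero.

Write $F^0_\theta$ and $F^g_\theta$ for the objectives of $(X^0,\theta)$ and $(X^{j,g},\theta)$, where $\theta=\pm t_le_j$. Each user in $I_j$ is set to zero in exactly one of the designs $X^{j,g}$. Hence
$$N_j=\sum_{g=1}^qF^g_\theta-(q-1)F^0_\theta . \tag{1}$$
Write $F^\times_\theta$ for the objective of $(X^{j,\times},\theta)$. Every row of $X^{j,\times}$ is orthogonal to $u$ or to $v$. Hence, user by user,
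$$F^\times_{\pm(u+v)}=F^\times_{\pm u}+F^\times_{\pm v}-F^\times_0 . \tag{2}$$

Let $G$ be the event that every instance has error at most $\alpha$. Suppose, for a contradiction, that $\Pr(G^c)\le1/(2\Lambda k)$. Take $\Phi$ and $\mathsf M$ from Lemma 2, and put
$$S=c_1(\Phi),\qquad S_r=c_r(\Phi).$$

**Step 3: consequences of accuracy.** Fix an outcome in the support of $\mathsf M$. The objective $F$ of an inner instance has $c_1(F)\le kS$. It has a minimizer within $\alpha$ of its target $\theta$, and hence in $(1-\rho)K$. Apply Lemma 3 at this minimizer, with $t=1$ and $\zeta=0$.

If $S=0$, the lemma shows that $F$ is constant on $K$. Then all of $K$ minimizes $F$, which contradicts $G$. So $S>0$. The lemma also shows that $F$ is $(2kS/\rho)$-Lipschitz on $(1-\rho)K$. Therefore
$$F(\theta)\le F(\beta)+\tau S\qquad\text{for all }\beta\in K. \tag{3}$$

Next let $e=\pm e_j$ and $F=F^\times_{(1+\rho)e}$, with minimizer $\widehat\beta$. Put $\chi=((1+\rho)e-\widehat\beta)/\rho$. Then $\|\chi\|_1\le\alpha/\rho\le1-\rho$ and $e=(\widehat\beta+\rho\chi)/(1+\rho)$. By (2), $F$ is $(6kS/\rho)$-Lipschitz on $(1-\rho)K$. Convexity and $F(\widehat\beta)\le F(0)$ give
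$$F(e)-F(0)\le\frac{\rho}{1+\rho}\big(F(\chi)-F(0)\big)\le\frac{6\alpha kS}{\rho}\le3\tau S. \tag{4}$$

Relations (1)–(4) are linear in the objectives, and $\mathsf M$ has mass at most one. They therefore also hold for the $\mathsf M$-integrals, which we denote by $H^0_\theta$, $H^g_\theta$, $H^\times_\theta$ and $\bar N_j$. By Lemma 2, each of these lies between $\Phi/(2\Lambda)$ and $\Lambda\Phi$.

**Step 4: $S$ is not much larger than $S_r$.** Put $U=(\Lambda S_r+\tau S)/\rho$. By (3) and Lemma 3 with $t=r$, each of $H^\times_{\pm u}$, $H^\times_{\pm v}$ and $H^\times_0$ stays within $2U$ of its value at $0$ on $rK$. Let $e=\pm e_j$ and $H=H^\times_{(1+\rho)e}$. Then (2) gives $|H(re)-H(0)|\le6U$.

The linear functional
$$\Delta_e(f)=f(e)-f(0)-\frac{f(re)-f(0)}{r}$$
is nonnegative on convex functions. Using (4) and $\tau S\le\rho U$, we obtain
$$\Delta_e(\Phi)\le2\Lambda\,\Delta_e(H)\le2\Lambda\,(3\tau S+6U/r)\le14\Lambda U .$$
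Now $c_{j,1}(\Phi)=\Delta_{e_j}(\Phi)+\Delta_{-e_j}(\Phi)+c_{j,r}(\Phi)/r$, and $S_r\le\rho U$. Maximizing over $j$ gives
$$S\le30\Lambda U=\frac{30\Lambda}{\rho}\,(\Lambda S_r+\tau S). \tag{5}$$

**Step 5: $S_r$ is much smaller than $S$.** Choose $j$ with $c_{j,r}(\Phi)=S_r$. Fix $e=\pm e_j$ and $t=t_l$, where $1\le l\le J$. Abbreviate $f[s]=f(se)$ and $D^2f[t]=f[t+h]+f[t-h]-2f[t]$.

By (3), $H^g_{te}[t]-H^g_{te}[t-h]\le\tau S$ for each $g$. Again by (3),
$$H^0_{te}[t-h]-H^0_{te}[t]=D^2H^0_{te}[t]+H^0_{te}[t]-H^0_{te}[t+h]\le\Lambda D^2\Phi[t]+\tau S .$$
Insert these bounds in (1). Since $\bar N_j$ is convex and $t-h\ge r$,
$$\frac{\bar N_j[r]-\bar N_j[0]}r\le\frac{\bar N_j[t]-\bar N_j[t-h]}h\le\frac{2q\tau S+q\Lambda D^2\Phi[t]}h .$$
Add the inequalities for $e=e_j$ and $e=-e_j$. With $\Psi(s)=c_{j,s}(\Phi)$, this gives
$$\frac{S_r}{2\Lambda}\le c_{j,r}(\bar N_j)\le\frac{4q\tau S+q\Lambda D^2\Psi(t_l)}h\qquad(1\le l\le J).$$

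The function $\Psi$ is convex and nondecreasing on $(0,1]$, with values in $[0,S]$. Its second differences telescope, so
$$\sum_{l=1}^JD^2\Psi(t_l)\le\Psi(t_J+h)-\Psi(t_J)\le\frac{hS}{1-t_J}=\frac{hS}{2\rho}.$$
Choosing the $l$ with the smallest term yields
$$S_r\le\frac{8q\Lambda\tau J}{\rho}S+\frac{q\Lambda^2}{\rho J}S\le\frac{2q\Lambda^2}{\rho J}S. \tag{6}$$

**Step 6: conclusion.** Since $\tau\le q\Lambda^3/(\rho J)$, inequalities (5) and (6) give
$$S\le\frac{90q\Lambda^4}{\rho^2J}S=\frac{9000\,q^3e^{8\varepsilon}}{J}S\le0.9\,S .$$
This contradicts $S>0$. Hence $\Pr(G^c)>1/(2\Lambda k)\ge1/(6\Lambda J)$.

By a union bound, the probability of error greater than $\alpha$, averaged over the instances, exceeds $1/(18pq\Lambda J^2)\ge1/(pJ^3)$. By Lemma 1, returning to the true report laws costs at most a factor $e^{-2kn\delta}\ge e^{-6Jn\delta}$. In the original units, $\alpha$ is $C/(960qJ^3)\ge C/J^4$. □

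The instances do not depend on the procedure, and the bound holds on average over them. The theorem therefore also covers procedures that use public randomness.

The corresponding $\ell_2$ floor is smaller by a factor of at most $\sqrt p$. When the minimizer is unique, the floor applies to the limit of ISTA or of any other convergent solver. The choice $\delta=10/n^{1.1}$ in the simulations of Zhang and Pun (2026) has $n\delta\to0$, so the theorem applies to it for large $n$.

### 3.2 The Lasso and Rotation-Invariant Procedures

Theorem 4 proves that a floor exists but says little about its size. We now compute the size in two subclasses, in the large-sample limit.

In this subsection all users share one $\varepsilon$-LDP randomizer and one convex loss. Rows are drawn independently from a distribution with $\|x\|_2\le R$ and $\kappa^{-1}I\preceq\Sigma\preceq I$, where $\Sigma=\mathbb Exx^\top$. A *population minimizer* is a minimizer of $\mathbb E\,\ell(z;\beta)$ over $\Omega$.

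We begin with a randomizer that makes the unmodified Lasso solver imitate one gradient step, from zero, on the raw squared loss.

**Algorithm 1** One-step randomizer

> **Input:** record $(x,y)$; parameters $\varepsilon>0$, $\kappa$, $R$; clipping bound $B\ge RC$.
>
> 1. Set $\eta=2\kappa/(\kappa+1)$.
> 2. Draw $\tilde x$ uniformly from the sphere of radius $\sqrt p$, independently of the record.
> 3. Set $\tilde y=\eta\,\mathrm{clip}_B(y)\,\tilde x^\top\mathrm{clip}_R(x)+\mathrm{Laplace}(2\eta\sqrt pRB/\varepsilon)$.
>
> **Output:** $(\tilde x,\tilde y)$. The server minimizes the squared loss over $\|\beta\|_2\le C$, with $\lambda=0$.

**Proposition 5 (Upper bound).** *Algorithm 1 is $\varepsilon$-LDP. If $\|\beta^*\|_2\le C$, its population minimizer $\bar\beta$ satisfies*
$$\|\bar\beta-\beta^*\|_2\le\frac{\kappa-1}{\kappa+1}\|\beta^*\|_2+\iota_B,\qquad \iota_B=2R\,\mathbb E\big(|w|-B+RC\big)_+ ,$$
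*and $\iota_B\to0$ as $B\to\infty$. If $\Sigma$ is diagonal, $\|\beta^*\|_2\le C/2$ and $B$ is large enough, the same bound holds in $\ell_1$ with $\sqrt p\,\iota_B$ in place of $\iota_B$.*

*Proof.* Given $\tilde x$, step 3 is the Laplace mechanism (Dwork et al., 2006). Since $\mathbb E\tilde x\tilde x^\top=I$, the vector $\bar\beta$ is the projection of $\eta\,\mathbb E[\mathrm{clip}_B(y)x]$ onto the ball. Before projection, this vector is within $\iota_B$ of $\eta\Sigma\beta^*$. The eigenvalues of $\eta\Sigma-I$ have modulus at most $(\kappa-1)/(\kappa+1)$, and projection does not increase the distance to $\beta^*$.

In the diagonal case $\|\eta\Sigma\beta^*\|_2\le\eta C/2<C$. The projection is then inactive for large $B$, and the eigenvalue bound applies coordinate by coordinate. □

#### 3.2.1 Main Lower Bounds

In high dimension, no randomizer and no regularization level improves on this for the Lasso.

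**Theorem 6 (The Lasso with any randomizer).** *Let an $\varepsilon$-LDP randomizer output $(\tilde x,\tilde y)\in\mathbb R^p\times\mathbb R$ with finite second moments. Let the loss be $\frac12(\tilde y-\tilde x^\top\beta)^2+\lambda\|\beta\|_1$ on $\{\|\beta\|_2\le C\}$, for any fixed $\lambda\ge0$. For every $t\in(0,C/2]$, there are a row distribution with diagonal $\Sigma$, a 1-sparse target of norm $t$, and a population minimizer $\bar\beta$ such that*
$$\|\bar\beta-\beta^*\|_1\ge t\cdot\frac{\kappa-1}{\kappa+1}\cdot\frac{1-\omega}{1+\omega},\qquad\omega=\frac{e^\varepsilon-1}p .$$

*Proof.* Define the row distribution $\mathcal D_{j,\gamma}$ as follows. It gives $\sqrt p\,e_l$ probability $1/p$ for each $l\ne j$, gives $\sqrt p\,e_j$ probability $\gamma/p$, and puts the remaining mass at $0$.

Let $A=\mathbb E\tilde x\tilde x^\top$ when $\gamma=1$ and $\beta^*=0$. This matrix does not depend on $j$. If $A=0$, privacy gives $\tilde x=0$ almost surely for every record. Then $0$ is a population minimizer, and the claim holds. Otherwise, choose $j$ to maximize $A_{jj}$.

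Let $M_\pm$ be the matrix $\mathbb E\tilde x\tilde x^\top$ under $\mathcal D_{j,1}$ with target $\pm te_j$. Let $M_0$ be this matrix under $\mathcal D_{j,0}$, where the law of a record does not depend on the sign of the target. For the matrices $A',A''$ of any two record laws, privacy gives
$$A'-A''\preceq(1-e^{-\varepsilon})A'\preceq(e^\varepsilon-1)A .$$
Each $M\in\{M_+,M_-,M_0\}$ has the form $A+(A'-A'')/p$, so $(1-\omega)A\preceq M\preceq(1+\omega)A$. Since $M\succeq0$, it follows that
$$M_{jj}\ge(1-\omega)A_{jj},\qquad|M_{jl}|\le(1+\omega)A_{jj}\quad\text{for all }l. \tag{7}$$

Let $a_\pm$ and $b_\pm$ be population minimizers for target $\pm te_j$ under $\mathcal D_{j,1}$ and $\mathcal D_{j,1/\kappa}$, respectively. Let $\alpha$ be the largest of their four $\ell_1$ errors. We may assume $\alpha<t$. Then all four points are interior to the ball, and their $j$th coordinates have the sign of the target.

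Let $g_\pm$ and $g_0$ be the $j$th partial derivatives of the population squared losses with Hessians $M_\pm$ and $M_0$. The distribution $\mathcal D_{j,1/\kappa}$ is a mixture of $\mathcal D_{j,1}$ and $\mathcal D_{j,0}$, with weights $1/\kappa$ and $1-1/\kappa$. Stationarity in coordinate $j$ therefore reads
$$g_\pm(a_\pm)\pm\lambda=0,\qquad \big(g_\pm(b_\pm)\pm\lambda\big)+(\kappa-1)\big(g_0(b_\pm)\pm\lambda\big)=0 .$$
Thus $(\kappa-1)(g_0(b_\pm)\pm\lambda)=[M_\pm(a_\pm-b_\pm)]_j$. Subtracting these two equations and using (7) gives
$$(\kappa-1)\big([M_0(b_+-b_-)]_j+2\lambda\big)\le4(1+\omega)\alpha A_{jj}.$$
By (7) again, $[M_0(b_+-b_-)]_j\ge\big(2t(1-\omega)-2\alpha(1+\omega)\big)A_{jj}$. Dropping $\lambda\ge0$ and solving for $\alpha$ proves the claim. □

The same constant applies to arbitrary smooth convex losses, provided the procedure has no preferred coordinate system. Let $\ell(z;\cdot)$ be convex on $\mathbb R^p$. Write $\bar\ell_{x,\mu}(\beta)=\mathbb E\,\ell(z;\beta)$, where $z$ is the report of the record $(x,\mu+w)$. We call the procedure *smooth and rotation-invariant* if the following hold:

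- each $\bar\ell_{x,\mu}$ is finite and twice continuously differentiable;
- $\bar\ell_{Ox,\mu}(O\beta)=\bar\ell_{x,\mu}(\beta)$ for every orthogonal matrix $O$;
- $\Omega$ is $\mathbb R^p$ or a closed Euclidean ball centered at $0$.

Algorithm 1 is such a procedure.

**Theorem 7 (Rotation-invariant procedures).** *Let $\kappa>1$ and $p\ge2\kappa+2$. Put*
$$f=\frac1p\Big\lceil\frac p{\kappa+1}\Big\rceil,\qquad\omega=\frac{2e^{2\varepsilon}}p,\qquad\beta^*=\frac C{\sqrt p}(1,\dots,1)^\top .$$
*There is a single row distribution with the following property. Every smooth rotation-invariant $\varepsilon$-LDP procedure that has a population minimizer has one, $\bar\beta$, such that*
$$\min_{c\in\mathbb R}\|c\bar\beta-\beta^*\|_2\ \ge\ C\left[1+\frac{\big(f+\frac{1+\omega}{\kappa-1}\big)^2}{f(1-f)}\right]^{-1/2}.$$
*The right side tends to $C(\kappa-1)/(\kappa+1)$ as $p\to\infty$ with $\kappa$ fixed and $e^{2\varepsilon}=o(p)$.*

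*Proof.* Let $\gamma_i=1$ for $i\le fp$ and $\gamma_i=1/\kappa$ otherwise. Both blocks of indices have size at least two. Give the row $\sqrt p\,e_i$ probability $\gamma_i/p$, and put the remaining mass at $0$. With $f_i=\bar\ell_{\sqrt pe_i,C}$ and $f_0=\bar\ell_{0,0}$, the population objective is proportional to
$$\bar F=\sum_{i=1}^p\big(\gamma_if_i+(1-\gamma_i)f_0\big).$$
Privacy and convexity give $e^{-\varepsilon}\nabla^2f_0\preceq\nabla^2f_i\preceq e^\varepsilon\nabla^2f_0$ everywhere.

The function $\bar F$ is invariant under permutations within each block. By averaging, it has a minimizer $\bar\beta=(a,\dots,a,b,\dots,b)$. The claim holds if $0$ is a minimizer, so assume it is not. Put $r=\|\bar\beta\|_2>0$, and note that $a^2,b^2\le r^2/2$.

By invariance, $f_0$ is radial and $f_i(\beta)=L(\beta_i,\|\beta\|_2)$ for a single function $L$. Write $L(s)=L(s,r)$ and $\nu(s)=\partial_2L(s,r)/r$. Let $\nu_0\ge0$ be the radial derivative of $f_0$ at radius $r$, divided by $r$. Suppose $\|\beta\|_2=r$, $\beta_i=s$ with $|s|<r$, and $v\perp\beta$ is a unit vector. The chain rule gives
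$$\nabla f_0=\nu_0\beta,\quad v^\top\nabla^2f_0\,v=\nu_0,\quad\nabla f_i=L'(s)e_i+\nu(s)\beta,\quad v^\top\nabla^2f_i\,v=L''(s)v_i^2+\nu(s).$$
Taking $v\perp e_i$ shows that $e^{-\varepsilon}\nu_0\le\nu(s)\le e^\varepsilon\nu_0$. Taking $v$ in the span of $e_i$ and $\beta$ gives $v_i^2=1-s^2/r^2$. Hence
$$|L''(s)|\le2e^\varepsilon\nu_0\qquad\text{whenever }s^2\le r^2/2. \tag{8}$$

Optimality gives $\nabla\bar F(\bar\beta)+\xi\bar\beta=0$ for some multiplier $\xi\ge0$. In coordinates, this says
$$L'(a)=-\Gamma a,\qquad L'(b)=-\kappa\Gamma b,$$
where
$$\Gamma=\xi+\sum_i\big(\gamma_i\nu(\bar\beta_i)+(1-\gamma_i)\nu_0\big)\ge\xi+pe^{-\varepsilon}\nu_0 .$$
Suppose $\Gamma=0$, so that $\xi=\nu_0=0$. Then $f_0$ is constant on the ball of radius $r$, and $\bar F$ is affine there. Its gradient vanishes at $\bar\beta$, so $0$ is a minimizer, which we excluded. Thus $\Gamma>0$, and (8) gives
$$|a-\kappa b|=\frac{|L'(a)-L'(b)|}\Gamma\le\omega|a-b| .$$

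Since $\bar\beta\ne0$, this forces $a\ne b$. From $(\kappa-1)b=(a-b)-(a-\kappa b)$ we get $|b/(a-b)|\le(1+\omega)/(\kappa-1)$. The coordinates of $\bar\beta/(a-b)$ have mean $f+b/(a-b)$ and variance $f(1-f)$. The squared sine of the angle between this vector and $\beta^*$ equals variance$/$(variance $+$ mean$^2$), which proves the bound. The limit follows by substituting $f=1/(\kappa+1)$ and $\omega=0$. □

The limiting angle is the extremal one in the Kantorovich inequality. Because the error lies in the direction of $\bar\beta$, rescaling the output cannot repair it.

### 3.3 When Convex Procedures Are Consistent

We return to the fixed designs of Definition 2. A sequence of procedures is *uniformly consistent* if, for every $\alpha>0$, the supremum of $\Pr(\mathrm{Err}>\alpha)$ over admissible instances tends to zero.

**Theorem 8 (Characterization).** *Fix $\varepsilon>0$ and the parameters $p,s^*,\kappa,C,R,\sigma_w$ of Section 2.2. Let $\delta_n\in[0,1]$. A uniformly consistent sequence of convex $(\varepsilon,\delta_n)$-procedures exists if and only if $p=1$, $\kappa=1$, or $n\delta_n\to\infty$.*

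*Proof.* If none of the three conditions holds, then $n\delta_n$ is bounded along a subsequence, and Theorem 4 excludes consistency. For the converse we give a procedure in each case. All estimates below are uniform over admissible instances.

*Case $\kappa=1$.* Use Algorithm 1 with $B=RC+n^{1/4}$. Then $n^{-1}\sum_i\tilde x_i\tilde x_i^\top\to I$ in probability. The vector $n^{-1}\sum_i\tilde x_i\tilde y_i$ has mean within $\iota_B\to0$ of $\beta^*$, and variance $O(B^2/n)\to0$. Consistency follows.

*Case $n\delta_n\to\infty$.* Each user reveals the record with probability $\delta_n$ and otherwise sends a blank. This is $(0,\delta_n)$-LDP. Use the squared loss on revealed records and zero loss on blanks. Summing over revealed records, $(n\delta_n)^{-1}\sum x_ix_i^\top$ has mean $X^\top X/n\succeq I/\kappa$, and $(n\delta_n)^{-1}\sum x_iw_i$ has mean zero. The entries of both have variance $O(1/(n\delta_n))$, so least squares is consistent.

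*Case $p=1$.* Call a user *active* if $x_i^2\ge1/(2\kappa)$. The fraction $f$ of active users satisfies $1/\kappa\le1/(2\kappa)+fR^2$, so $f\ge1/(2\kappa R^2)$. Put $V=n^{1/4}$, and define $M>0$ by $2CM+2\kappa\sigma_w^2M^2=\log V$. Then $M\to\infty$.

Inactive users set $T_i=0$. Active users set
$$T_i=\sinh(My_i/x_i)\,\exp\big(-M^2\sigma_w^2/(2x_i^2)\big).$$
For an active user, the Gaussian moment generating function gives
$$\mathbb ET_i=\sinh(M\beta^*),\qquad\mathbb ET_i^2\le\cosh(2M\beta^*)\,e^{M^2\sigma_w^2/x_i^2}\le V .$$
Each user releases $z_i=\mathrm{clip}_V(T_i)+\mathrm{Laplace}(2V/\varepsilon)$, which is $\varepsilon$-LDP. Clipping changes the mean by at most $\mathbb ET_i^2/V\le1$. The average $\bar z$ has variance at most $(V+8V^2/\varepsilon^2)/n\to0$. Hence $|\bar z-f\sinh(M\beta^*)|\le2$ with probability tending to one.

Use the convex loss $\ell(z;\beta)=\cosh(M\beta)/M-z\beta$ on $\Omega=\mathbb R$. The minimizer is $\widehat\beta=\operatorname{arsinh}(\bar z)/M$. The function $\operatorname{arsinh}$ is 1-Lipschitz, and so is $s\mapsto\operatorname{arsinh}(e^su)$ for every $u$. On the event above, therefore,
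$$|\widehat\beta-\beta^*|\le\frac{2+\log(2\kappa R^2)}M\longrightarrow0 .\qquad\square$$

The last loss has the rapidly growing curvature that Step 5 in the proof of Theorem 4 demands. Step 4 shows why this device fails in two or more dimensions.

## 4 Conclusion

The difference between the label-private and record-private bounds of Zhang and Pun (2026) does not come from their choice of Gaussian noise or squared loss. For fixed $\varepsilon$ and $\delta=O(1/n)$, protecting the features rules out uniform consistency of every convex procedure once $p\ge2$ and $\kappa>1$. In the two subclasses of Section 3.2, solving the private problem exactly is, in high dimension and in the worst case, as accurate as one gradient step on the raw problem.

A consistent method must therefore leave the class. It can allow objectives that are nonconvex for some reports, process pooled statistics nonlinearly, or interact with the users.

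### 4.1 Limitations and future work

The constants in Theorem 4 are very small, so its content is qualitative. We do not know whether its factor $1/p$ can be removed, or whether a dimension-free floor holds in $\ell_2$. The sharp constant is proved only for population minimizers, under pure privacy, in the two stated subclasses.

Theorems 4 and 6 fix the objective before the reports are seen. They do not cover data-driven choices of $\lambda$ or early stopping. Finally, Theorem 8 leaves open the case $s^*=1$ with $p\ge2$ for general convex losses.
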